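\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{How precisely the bounds of Furuta and Zou determine\\ relative operator entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuta and Zou gave families of two-sided bounds for the relative operator entropy and its Tsallis version $T_r(A|B)$, and Furuichi compared these bounds. We ask how far from $T_r(A|B)$ an operator can be if it satisfies all of them up to an error $\ep A$. For $0\le r<1$ and every pair of invertible positive operators, we show that the largest distance, measured relative to $A$, has order $\ep^{1/4}J^{1/2}$. Here $J$ is the moment of inertia of the $\sqrt{\ep}$-neighbourhood of the spectrum of $\log(A^{-1/2}BA^{-1/2})$, and the implied constants depend only on $r$ and a bound for this spectrum. When the spectrum is finite or has positive measure, we give a variational formula for the exact leading constant. We also find the optimal worst-case order of the error when only $N$ pairs of bounds are used.

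\section{Introduction}
Let $A$ and $B$ be invertible positive operators on a complex Hilbert space. The relative operator entropy of Fujii and Kamei \cite{FK} and the Tsallis relative operator entropy of Yanagi, Kuriyama and Furuichi \cite{YKF} are
$$
S(A|B)\equiv A^{1/2}\log\left(A^{-1/2}BA^{-1/2}\right)A^{1/2},\qquad
T_r(A|B)\equiv A^{1/2}\ln_r\left(A^{-1/2}BA^{-1/2}\right)A^{1/2},
$$
where $\ln_r x\equiv (x^r-1)/r$ for $r\in(0,1]$. We put $\ln_0\equiv\log$ and $T_0\equiv S$. We also write $A\natural_sB\equiv A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$ for real $s$. Extending a result of \cite{FYK}, Zou enclosed $T_r(A|B)$ between two families of operators.

\begin{The} {\bf (\cite{Zou})}
Let $r\in(0,1]$, $a>0$ and $t\in[0,1]$, and put
$$
(c_1,c_2,c_3)\equiv\frac{\left(a^{r-1},\ t\ln_r a,\ a^r+(t-1)\ln_r a\right)}{ta^r+1-t}.
$$
Then
\begin{equation}\label{zou}
\mathcal L_{a,t}\equiv c_3A\natural_rB-c_1A\natural_{r-1}B-c_2A\ \le\ T_r(A|B)\ \le\ c_1B+c_2A\natural_rB-c_3A\equiv\mathcal U_{a,t}.
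\end{equation}
\end{The}

For $r=0$ the parameter $t$ disappears, and (\ref{zou}) becomes Furuta's inequalities \cite{Furuta}:
\begin{equation}\label{furuta}
(1-\log a)A-\frac1aAB^{-1}A\le S(A|B)\le(\log a-1)A+\frac1aB.
\end{equation}
Furuichi showed in the proof of \cite[Theorem 2.1]{Fur} that both bounds in (\ref{zou}) are monotone in $t$. The best choice is $t=0$ for $a\le1$ and $t=1$ for $a\ge1$. Further bounds for these entropies, again derived from scalar inequalities, are given in \cite{MFM,FM,WW}.

We consider the converse problem of locating $T_r(A|B)$ from its bounds. Put $\|X\|_A\equiv\|A^{-1/2}XA^{-1/2}\|$, and define for $\ep>0$
$$
\omega(\ep)\equiv\sup\left\{\|X-T_r(A|B)\|_A\ :\ \mathcal L_{a,t}-\ep A\le X\le\mathcal U_{a,t}+\ep A\ \text{ for all }a>0,\ t\in[0,1]\right\}.
$$
Here $X$ is an arbitrary self-adjoint operator, so the problem does not reduce to scalars. We exclude $r=1$, where both bounds equal $B-A$.

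The closest earlier work that we know is Hayashi's characterization of the geometric mean by rescaled arithmetic--geometric mean inequalities \cite{Hay}; see also \cite{Hay2}. Its infinite-dimensional proof, which is due to Ando, cuts a spectrum into $N$ pieces and bounds the deviation by $O(N^{-1/2})$. That argument can be adapted to show that the exact inequalities (\ref{zou}) have only one solution, and we borrow the idea of the spectral partition from it. It does not give lower estimates, the precise dependence on $(A,B)$, or best constants. Norm estimates of a related kind, for common positive lower bounds of the operators $(T-z)(T-z)^*$, go back to Putnam \cite{Put}.

In this paper we determine the order of $\omega(\ep)$ for each pair $(A,B)$ (Theorem \ref{main}). We show that the rate $N^{-1/2}$ cannot be improved for (\ref{zou}) in infinite dimension, and find the rate in each finite dimension (Proposition \ref{finite}). We then identify the leading constant of $\omega(\ep)$ for finite spectra and for spectra of positive measure (Theorem \ref{sharp}). The last step depends on Furuichi's choice of $t$, which makes the upper and lower gaps agree to second order where they vanish.

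\section{Main results}
Throughout, $0\le r<1$, $R>0$ and $e^{-R}A\le B\le e^RA$. We put $H\equiv\log(A^{-1/2}BA^{-1/2})$, and denote its spectrum by $\Sigma\subset[-R,R]$ and its spectral measure by $E$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants depending only on $r$ and $R$. Lebesgue measure is denoted by $|\cdot|$, and $uv^*$ is the operator $w\mapsto\langle w,v\rangle u$.

\begin{The}\label{main}
For $h>0$, let
$$
J(h)\equiv\min_{c\in\mathbb R}\int_{\Sigma+[-h,h]}(x-c)^2\,dx .
$$
Then for all $\ep>0$ we have
$$
\omega(\ep)\asymp\ep^{1/4}J(\sqrt\ep)^{1/2}.
$$
\end{The}

{\it Proof:}
{\it Step 1: the gaps.} We set
$$
\phi(s)\equiv e^s-1-\ln_re^s,\qquad\psi(s)\equiv e^{rs}\phi(-s).
$$
The upper bound in (\ref{zou}) is represented by the function $u(x)=c_1x+c_2x^r-c_3$, and the lower bound by $-x^ru(1/x)$. Direct calculation gives
$$
u(x)-\ln_rx=\frac{a^r\phi(\log(x/a))}{ta^r+1-t},\qquad \ln_rx=-x^r\ln_r\frac1x .
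$$
Hence, for real $c$,
\begin{equation}\label{gaps}
\begin{split}
A^{-1/2}\left(\mathcal U_{e^c,t}-T_r(A|B)\right)A^{-1/2}&=\frac{\phi(H-c)}{t+(1-t)e^{-rc}},\\
A^{-1/2}\left(T_r(A|B)-\mathcal L_{e^{-c},t}\right)A^{-1/2}&=\frac{\psi(H-c)}{te^{-rc}+1-t}.
\end{split}
\end{equation}
The smallest values of these operators for $t\in[0,1]$ are $p_c(H)$ and $q_c(H)$, where
$$
p_c(x)\equiv\theta(c)\phi(x-c),\qquad q_c(x)\equiv\theta(c)\psi(x-c),\qquad\theta(c)\equiv\min\{1,e^{rc}\}.
$$
With $Y=A^{-1/2}(X-T_r(A|B))A^{-1/2}$, we see that $\omega(\ep)$ is the supremum of $\|Y\|$ over self-adjoint $Y$ such that
\begin{equation}\label{adm}
-Q_c\le Y\le P_c\quad(c\in\mathbb R),\qquad P_c\equiv p_c(H)+\ep,\quad Q_c\equiv q_c(H)+\ep .
\end{equation}
We call such $Y$ admissible.

The functions $\phi$ and $\psi$ vanish at $0$. Their derivatives $\phi'(s)=e^s-e^{rs}$ and $\psi'(s)=(1-r)e^{rs}(1-e^{-s})$ have the sign of $s$, and $\phi''(0)=\psi''(0)=1-r$. Thus $p_c(x)/(x-c)^2$ and $q_c(x)/(x-c)^2$ extend to strictly positive continuous functions on $\mathbb R^2$, with
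\begin{equation}\label{curv}
\lim_{c\to x}\frac{p_c(x)}{(x-c)^2}=\lim_{c\to x}\frac{q_c(x)}{(x-c)^2}=\frac{(1-r)\theta(x)}2 .
\end{equation}
In particular there are constants $0<b\le1\le K$, depending only on $r$ and $R$, such that
\begin{equation}\label{quad}
b(x-c)^2\le p_c(x),\ q_c(x)\le K(x-c)^2\qquad(x,c\in[-R,R]).
\end{equation}
We take $K$ so large that both operators in (\ref{gaps}) are at most $K(H-c)^2$ for $|c|\le R$ and every $t$.

The pair $(p_c(x),q_c(x))$ equals $(\phi(x-c),\psi(x-c))$ for $c\ge0$, and $e^{rx}(\psi(c-x),\phi(c-x))$ for $c\le0$. Both entries therefore increase as $c$ moves away from $x$. If $\hat c$ is the point of $[-R,R]$ nearest to $c$, we obtain
\begin{equation}\label{clip}
p_c(H)\ge p_{\hat c}(H),\qquad q_c(H)\ge q_{\hat c}(H).
\end{equation}
So it suffices to check (\ref{adm}) for $|c|\le R$.

In the next two steps, $h>0$, the numbers $x_1,\dots,x_n$ have mean $\bar x$, and $V\equiv\sum_i(x_i-\bar x)^2$.

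\medskip
{\it Step 2: an upper estimate.} Suppose that the intervals $[x_i-h,x_i+h]$ cover $\Sigma$, and that $\pm Y\le K(H-x_i)^2+h^2$ for each $i$. We claim that
\begin{equation}\label{upper}
\|Y\|\le3Kh\sqrt{4V+nh^2}.
\end{equation}
Partition $\Sigma$ into Borel sets $\Delta_i\subset[x_i-h,x_i+h]$. Given a unit vector $v$, let $e_i$ be the normalization of $E(\Delta_i)v$, omitting the indices for which this vector is zero. Put $y_{ij}\equiv\langle Ye_j,e_i\rangle$. The compression of a function of $H$ to the span of the $e_j$ is diagonal. Hence, for each $i$,
$$
\pm y\le D_i\equiv{\rm diag}(d_{ij})_j,\qquad d_{ij}\equiv3K\left\{(x_i-x_j)^2+h^2\right\}.
$$
Thus $D_i^{-1/2}yD_i^{-1/2}$ is a contraction, and its $i$-th row gives $\sum_j|y_{ij}|^2/d_{ij}\le d_{ii}=3Kh^2$. We have $d_{ij}\le\lambda_i+\lambda_j$ with $\lambda_i\equiv6K(x_i-\bar x)^2+\frac32Kh^2$. Therefore
$$
|\langle Yv,v\rangle|^2\le\sum_{i,j}|y_{ij}|^2\le2\sum_i\lambda_i\sum_j\frac{|y_{ij}|^2}{d_{ij}}\le9K^2h^2(4V+nh^2),
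$$
which proves (\ref{upper}).

\medskip
{\it Step 3: a construction.} Suppose that the $x_i$ belong to $\Sigma$ and are $h$-separated, that is, $|x_i-x_j|\ge h$ for $i\ne j$. We claim that there is a self-adjoint $Y_0$ of rank at most two with
\begin{equation}\label{lower}
\|Y_0\|=\frac{h\sqrt V}9,\qquad\pm Y_0\le W_c\equiv(H-c)^2+h^2\quad(c\in\mathbb R).
\end{equation}
Choose unit vectors $e_j$ in the ranges of $E((x_j-h/2,x_j+h/2))$, and put
$$
v\equiv\sum_je_j,\qquad w_c\equiv\sum_j(x_j-c)e_j,\qquad Y_0\equiv\frac{\sqrt{-1}\,h}{9\sqrt n}\left(w_cv^*-vw_c^*\right).
$$
The operator $Y_0$ does not depend on $c$. For $c=\bar x$ the vectors $v$ and $w_c$ are orthogonal, which gives the value of $\|Y_0\|$. If $|x-x_j|<h/2$, then $(x_j-c)^2+h^2\le2\{(x-c)^2+h^2\}$. Hence $\|W_c^{-1/2}w_c\|^2\le2n$, and
$$
\|W_c^{-1/2}v\|^2\le\sum_j\frac2{(x_j-c)^2+h^2}\le\frac4{h^2}\sum_{m=0}^\infty\frac1{m^2+1}\le\frac9{h^2}.
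$$
It follows that $\|W_c^{-1/2}Y_0W_c^{-1/2}\|\le2\sqrt{18}/9<1$, which proves (\ref{lower}).

\medskip
{\it Step 4: conclusion.} Let $h=\sqrt\ep$, and let $\{x_1,\dots,x_n\}$ be any maximal $h$-separated subset of $\Sigma$. Since $V\ge h^2n(n^2-1)/12$, we have $nh^2\le4V+h^2$. By (\ref{quad}), Step 2 applies to every admissible $Y$. On the other hand, $\ep I$ and $bY_0$ are admissible. Thus
\begin{equation}\label{discrete}
\omega(h^2)\asymp h\sqrt{V+h^2}.
\end{equation}
The set $\Sigma+[-h,h]$ contains the disjoint intervals $(x_i-h/2,x_i+h/2)$ and is covered by the intervals $[x_i-2h,x_i+2h]$. Hence
$$
h\left(V+\frac{nh^2}{12}\right)\le J(h)\le4h\left(V+\frac{4nh^2}3\right).
$$
So $J(h)\asymp h(V+h^2)$, and the theorem follows from (\ref{discrete}).

\hfill\qed

\begin{Rem}
If an admissible $Y$ commutes with $H$, then restricting (\ref{adm}) to short spectral intervals gives $\|Y\|\le\ep$. This covers every $X$ of the form $A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}$. The larger deviations in Theorem \ref{main} are thus invisible at the level of scalar inequalities.
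\end{Rem}

Theorem \ref{main} allows us to read spectral properties of the pair $(A,B)$ from the decay of $\omega$.

\begin{Cor}\label{rates}
The following hold as $\ep\to0$.
\begin{itemize}
\item[(i)] We always have $\omega(\ep)=O(\ep^{1/4})$. Moreover, $\omega(\ep)=o(\ep^{1/4})$ if and only if $|\Sigma|=0$.
\item[(ii)] We have $\omega(\ep)=O(\ep^{1/2})$ if and only if $\sum_{x\in\Sigma}(x-c)^2<\infty$ for some $c\in\mathbb R$.
\end{itemize}
\end{Cor}

{\it Proof:}
Since $\Sigma$ is compact, $J(h)\to\min_c\int_\Sigma(x-c)^2dx$ as $h\to0$. This gives (i).

By (\ref{discrete}), $\omega(\ep)=O(\ep^{1/2})$ means that $V$ is bounded by a constant $C$ for all small $h$ and all maximal $h$-separated sets. This is so if the sum in (ii) is finite. Conversely, suppose that $V\le C$. Each finite set $F\subset\Sigma$ lies in a maximal $h$-separated set when $h$ is small. So the compact sets $\{c\in[-R,R]:\sum_{x\in F}(x-c)^2\le C\}$ are nonempty. They decrease as $F$ grows, and therefore have a common point.

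\hfill\qed

Every exponent between $1/4$ and $1/2$ occurs. Indeed, let $0<d<1$, and let $\Sigma$ be the Cantor set made of two separated copies of itself scaled by $2^{-1/d}$. A maximal $h$-separated set has of the order of $h^{-d}$ points in each copy, so $\omega(\ep)$ has order $\ep^{(2-d)/4}$ by (\ref{discrete}).

We next keep the inequalities exact, but use only finitely many of them. Fix $N$ pairs $(a_k,t_k)$ and a Hilbert space of dimension $n\le\infty$. Consider the supremum of $\|X-T_r(A|B)\|_A$ over all $A,B,X$ on this space with
$$
e^{-R}A\le B\le e^RA,\qquad\mathcal L_{a_k,t_k}\le X\le\mathcal U_{a_k,t_k}\quad(k=1,\dots,N).
$$
Let $\mathcal E(N,n)$ be the infimum of this quantity over all choices of the $N$ pairs.

\begin{Prop}\label{finite}
For $N\ge1$ we have
$$
\mathcal E(N,1)\asymp\frac1{N^2},\qquad\mathcal E(N,n)\asymp\frac{\sqrt{\min\{n,N\}}}N\quad(2\le n\le\infty).
$$
\end{Prop}

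{\it Proof:}
Let the numbers $\log a_k$ be the midpoints of $N$ equal subintervals of $[-R,R]$. This set is symmetric about $0$, so (\ref{gaps}) gives $\pm Y\le K(H-\log a_k)^2$ for all $k$. The spectrum is covered by $m\le\min\{n,N\}$ of the closed subintervals. We apply (\ref{upper}) to their midpoints with $h=R/N$. Since $V\le mR^2$, and $V=0$ when $n=1$, both upper estimates follow.

Now let the $N$ pairs be arbitrary. Divide $[-R,R]$ into $12N$ intervals of length $h=R/(6N)$. Call an interval free if its interior contains none of the points $\hat c$ with $c=\pm\log a_k$. At least $2N$ of the first $4N$ intervals are free, and so are at least $2N$ of the last $4N$. The midpoint $x$ of a free interval satisfies
$$
(x-\hat c)^2\ge\tfrac15\left\{(x-\hat c)^2+h^2\right\}
$$
for all these $c$. For $n=1$, take $A=1$, $B=e^x$ and $Y=bh^2/5$. The required inequalities hold by (\ref{gaps}), (\ref{quad}) and (\ref{clip}).

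For $n\ge2$, choose $m=\min\{\lfloor n/2\rfloor,N\}$ such midpoints from each of the two groups. Let $A=I$ and $B=e^H$, where the spectrum of $H$ consists of these $2m$ points. The groups are at distance at least $2R/3$, so $V\ge2mR^2/9$. With $Y_0$ from (\ref{lower}), the operator $Y=bY_0/5$ satisfies the required inequalities, and $\|Y\|=bh\sqrt V/45$.

\hfill\qed

Thus accuracy $\delta$ requires of the order of $\delta^{-1/2}$ values of $a$ for numbers, $\delta^{-1}$ for $2\times2$ matrices, and $\delta^{-2}$ in infinite dimension.

We turn to the exact constants. They involve the parallel sum of the two gaps and their common curvature, through the functions
$$
k(c,x)\equiv\frac{p_c(x)q_c(x)}{p_c(x)+q_c(x)},\qquad\gamma(x)\equiv\frac{\sqrt{2(1-r)\theta(x)}}\pi .
$$
With $k(c,c)\equiv0$, the function $k$ is continuous, and it is positive off the diagonal. The next lemma sharpens Steps 2 and 3.

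\begin{Lem}\label{lem}
\begin{itemize}
\item[(i)] For every admissible $Y$ and every $c\in\mathbb R$,
$$
Y(P_c+Q_c)^{-1}Y\le k(c,H)+2\omega(\ep).
$$
\item[(ii)] Let $\Delta_1,\dots,\Delta_n\subset[-R,R]$ be disjoint compact sets. For $i\ne j$, let $p_{ij}$ and $q_{ij}$ be the minima of $p_c(x)$ and $q_c(x)$ over $(c,x)\in\Delta_i\times\Delta_j$. Let $z$ be a Hermitian matrix with zero diagonal, and let
$$
\alpha_i\equiv\sum_{j\ne i}\frac{|z_{ij}|^2}{p_{ij}},\qquad\beta_i\equiv\sum_{j\ne i}\frac{|z_{ij}|^2}{q_{ij}},\qquad m_i>\alpha_i+\beta_i .
$$
Suppose that $0<\delta=\delta(\ep)\to0$ as $\ep\to0$, and that there are unit vectors $e_i=e_i(\ep)$ in the ranges of $E(\Delta_i)$ with
\begin{equation}\label{res}
\limsup_{\ep\to0}\ \delta^2\sup_{|c|\le R}\max\left\{\langle P_c^{-1}e_i,e_i\rangle,\langle Q_c^{-1}e_i,e_i\rangle\right\}\le\frac2{m_i}.
\end{equation}
Then $\liminf_{\ep\to0}\omega(\ep)/\delta\ge\|z\|$.
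\end{itemize}
\end{Lem}

{\it Proof:}
(i) Put $W=P_c+Q_c$ and $M=(P_c-Q_c)/2$. Then $\pm(Y-M)\le W/2$, so $(Y-M)W^{-1}(Y-M)\le W/4$. Since $M$ and $W$ commute and $\|MW^{-1}\|\le1/2$, expanding gives
$$
YW^{-1}Y\le P_cQ_cW^{-1}+\|Y\|.
$$
The two partial derivatives of $pq/(p+q)$ have sum at most $1$, so $P_cQ_cW^{-1}\le k(c,H)+\ep$. Finally, $\ep$ and $\|Y\|$ are both at most $\omega(\ep)$.

(ii) We put
$$
y\equiv\delta z+\frac{\delta^2}2\,{\rm diag}(\beta_i-\alpha_i),\qquad Y\equiv\sum_{i,j}y_{ij}e_ie_j^* .
$$
Then $\|Y\|/\delta\to\|z\|$, and it remains to show that $Y$ is admissible for small $\ep$. Let $|c|\le R$ and $w_j\equiv\langle P_c^{-1}e_j,e_j\rangle^{-1}$, so that $w_j\ge\min_{\Delta_j}p_c$. The Cauchy--Schwarz inequality in the range of each $E(\Delta_j)$ gives $P_c\ge\sum_jw_je_je_j^*$. So $Y\le P_c$ will follow from $y\le{\rm diag}(w_j)$.

Fix $\eta\in(0,1/2)$ such that, for all $i$,
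$$
\mu_i\equiv\frac{\beta_i-\alpha_i}2+\frac{\alpha_i}{1-2\eta}<\frac{m_i}2 .
$$
Choose open sets $O_i\supset\Delta_i$ such that $\min_{\Delta_j}p_c\ge(1-\eta)p_{ij}$ for $c\in O_i$ and $j\ne i$. If $c$ lies in no $O_i$, then all $w_j$ exceed a fixed positive constant, while $\|y\|\to0$. If $c\in O_i$, we use
\begin{align*}
\langle y\xi,\xi\rangle&\le y_{ii}|\xi_i|^2+2\delta|\xi_i|\sum_{j\ne i}|z_{ij}||\xi_j|+\|y\|\sum_{j\ne i}|\xi_j|^2\\
&\le\delta^2\mu_i|\xi_i|^2+\sum_{j\ne i}\left\{(1-2\eta)p_{ij}+\|y\|\right\}|\xi_j|^2\qquad(\xi\in\mathbb C^n).
\end{align*}
By (\ref{res}), this is at most $\sum_jw_j|\xi_j|^2$ for small $\ep$, uniformly in $c$. Exchanging $(p,\alpha,y)$ with $(q,\beta,-y)$ proves $-Y\le Q_c$.

\hfill\qed

\begin{The}\label{sharp}
\begin{itemize}
\item[(i)] For every pair $(A,B)$,
$$
\lim_{\ep\to0}\ep^{-1/4}\omega(\ep)=\Gamma(\Sigma).
$$
Here $\Gamma(\Sigma)$ is the supremum of the norms of the integral operators on $L^2(\Sigma,dx)$ whose kernels satisfy $Z(y,x)=\overline{Z(x,y)}$ and
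\begin{equation}\label{kernel}
\int_\Sigma\frac{|Z(x,y)|^2}{k(x,y)}\,dy\le\gamma(x)\qquad\text{for almost all }x\in\Sigma ,
\end{equation}
with $\Gamma(\Sigma)=0$ if $|\Sigma|=0$.
\item[(ii)] If $\Sigma=\{x_1,\dots,x_n\}$ with $n\ge2$, then $\lim_{\ep\to0}\ep^{-1/2}\omega(\ep)$ exists. It equals the largest norm of a Hermitian matrix $z$ with zero diagonal such that
\begin{equation}\label{matrix}
\sum_{j\ne i}\frac{|z_{ij}|^2}{k(x_i,x_j)}\le2\qquad(i=1,\dots,n).
\end{equation}
If $\Sigma$ is a single point, then $\omega(\ep)=\ep$.
\end{itemize}
\end{The}

{\it Proof:}
We begin with the upper estimate in (i). Let $\Lambda\equiv\limsup_{\ep\to0}\ep^{-1/4}\omega(\ep)$, which is finite by Corollary \ref{rates}. Fix $0<\ell<d/4$, and partition $[-R,R]$ into finitely many intervals $\Delta_i$ with lengths in $(0,\ell]$. We put
$$
\Sigma_i\equiv\Sigma\cap\Delta_i,\qquad s_i\equiv|\Sigma_i|,\qquad\gamma_i\equiv\sup_{\Delta_i}\gamma,\qquad k_{ij}\equiv\sup_{\Delta_i\times\Delta_j}k>0 .
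$$
Along a sequence $\ep\to0$, choose admissible $Y$ and unit vectors $v$ with $\ep^{-1/4}|\langle Yv,v\rangle|\to\Lambda$. Let $e_i$ be the normalization of $E(\Delta_i)v$, or $0$ if this vector vanishes. Passing to a subsequence, we may assume that $\ep^{-1/4}\langle Ye_j,e_i\rangle\to z_{ij}$. Then $z$ is Hermitian and $\|z\|\ge\Lambda$.

Fix $\rho>0$. Substituting $c=x+\sqrt\ep\,s$ and using (\ref{curv}), we find, uniformly for $|x|\le R$,
$$
\sqrt\ep\int_{x-\rho}^{x+\rho}\frac{dc}{p_c(x)+q_c(x)+2\ep}\longrightarrow\int_{\mathbb R}\frac{ds}{(1-r)\theta(x)s^2+2}=\frac1{\gamma(x)} .
$$
Integrating Lemma \ref{lem} (i) over the $\rho$-neighbourhood $O_i$ of $\Sigma_i$ therefore gives
$$
\ep^{-1/2}\,YE(\Delta_i)Y\le\gamma_i\int_{O_i}k(c,H)\,dc+o(1).
$$
We evaluate both sides at the vector $\sum_j\xi_je_j$, let $\ep\to0$, and then let $\rho\to0$. The sets $O_i$ decrease to the closure of $\Sigma_i$, which differs from $\Sigma_i$ by at most two points. We obtain $|\sum_jz_{ij}\xi_j|^2\le s_i\gamma_i\sum_jk_{ij}|\xi_j|^2$. The choice $\xi_j=\overline{z_{ij}}/k_{ij}$ yields
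\begin{equation}\label{rows}
\sum_j\frac{|z_{ij}|^2}{k_{ij}}\le s_i\gamma_i .
\end{equation}
In particular, the rows and columns with $s_i=0$ vanish, and we discard them. If $|\Sigma|=0$, this already proves (i), so assume $|\Sigma|>0$.

Write $z=z'+z''$, where $z'$ keeps the entries with ${\rm dist}(\Delta_i,\Delta_j)<d$. For these entries $k_{ij}\le4Kd^2$. Since $\gamma\le1$, (\ref{rows}) gives $\|z'\|^2\le\sum|z'_{ij}|^2\le8KRd^2$. The kernel equal to $z''_{ij}/\sqrt{s_is_j}$ on $\Sigma_i\times\Sigma_j$ has operator norm $\|z''\|$. The functions $k$ and $\gamma$ are uniformly continuous and bounded away from $0$ where this kernel is nonzero. So by (\ref{rows}), the kernel satisfies (\ref{kernel}) up to a factor which tends to $1$ as $\ell\to0$. Hence $\Lambda\le\Gamma(\Sigma)+\sqrt{8KR}\,d$, and we let $d\to0$.

For the lower estimate in (i), let $Z$ be a Hermitian kernel satisfying (\ref{kernel}). It is square integrable because $k$ is bounded. At the cost of an arbitrarily small change of the norm, we may therefore assume that $Z(x,y)=0$ for $|x-y|<d$, with some $d>0$. For $\ell<d/4$, take finitely many disjoint compact intervals $\Delta_i\subset[-R,R]$ of length at most $\ell$ which cover $\Sigma$ except for a set of measure at most $\ell$. Define $\Sigma_i$ and $s_i$ as before, keep only the intervals with $s_i>0$, and put
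$$
z_{ij}\equiv\frac1{\sqrt{s_is_j}}\iint_{\Sigma_i\times\Sigma_j}Z,\qquad m_i\equiv s_i\min_{\Delta_i}\gamma .
$$
The matrix $z$ is the compression of $Z$ to the span of the indicator functions of the $\Sigma_i$. The corresponding projections tend strongly to the identity as $\ell\to0$. Since $Z$ is compact, $\|z\|\to\|Z\|$. Moreover, $|z_{ij}|^2\le\iint_{\Sigma_i\times\Sigma_j}|Z|^2$, and $z_{ij}=0$ unless ${\rm dist}(\Delta_i,\Delta_j)\ge d/2$. Since $1/k(x,y)=1/p_x(y)+1/q_x(y)$, uniform continuity and (\ref{kernel}) give
$$
\alpha_i+\beta_i\le(1+o(1))\,m_i\qquad(\ell\to0),
$$
uniformly in $i$. Thus, for any $\tau\in(0,1)$ and small $\ell$, the matrix $\tau z$ satisfies the first hypothesis of Lemma \ref{lem} (ii).

We now fix $\ell$ and verify (\ref{res}) with $\delta=\ep^{1/4}$. The limit in (\ref{curv}) equals $(\pi\gamma(x)/2)^2$, and $\int_{\mathbb R}(g^2s^2+\ep)^{-1}ds=\pi/(g\sqrt\ep)$ for $g>0$. In the following integral, the part with $|x-c|\ge\rho$ stays bounded for each fixed $\rho>0$. Hence
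$$
\limsup_{\ep\to0}\ \sqrt\ep\,\sup_{|c|\le R}\frac1{s_i}\int_{\Sigma_i}\frac{dx}{p_c(x)+\ep}\le\frac2{m_i},
$$
and the same holds for $q_c$. For given $\ep$, partition $\Delta_i$ into short intervals $F$. If $|\Sigma\cap F|>0$, then the interior of $F$ meets $\Sigma$, so the range of $E(F)$ contains a unit vector $f_F$. Put
$$
e_i\equiv\sum_F\left(|\Sigma\cap F|/s_i\right)^{1/2}f_F .
$$
If the partition is fine enough, then $\langle P_c^{-1}e_i,e_i\rangle$ differs from the above mean over $\Sigma_i$ by at most $1$ for all $|c|\le R$, and similarly for $Q_c$. This proves (\ref{res}). Thus $\liminf_{\ep\to0}\ep^{-1/4}\omega(\ep)\ge\tau\|z\|$. Letting $\ell\to0$ and $\tau\to1$ completes the proof of (i).

For (ii), the case of a single point follows by taking $c$ equal to this point in (\ref{adm}). Let $n\ge2$ and $\Delta_i=\{x_i\}$. Any unit eigenvectors $e_i$ satisfy (\ref{res}) with $\delta=\sqrt\ep$ and $m_i=2$. Lemma \ref{lem} (ii), applied to $\tau z$ with $\tau<1$, gives the lower estimate.

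For the upper estimate, form a limit matrix $z$ as at the beginning of the proof, with $\ep^{-1/2}$ in place of $\ep^{-1/4}$. This is possible by Corollary \ref{rates} (ii). For $c=x_i$ we have $(P_c+Q_c)^{-1}\ge E(\Delta_i)/(2\ep)$. So Lemma \ref{lem} (i) gives $|\sum_jz_{ij}\xi_j|^2\le2\sum_jk(x_i,x_j)|\xi_j|^2$ for all $\xi$. This forces $z_{ii}=0$ and (\ref{matrix}).

\hfill\qed

For Furuta's inequalities (\ref{furuta}) the constants become more explicit. When $r=0$, we have $\gamma=\sqrt2/\pi$ and $k(x,y)=\kappa(x-y)$, where
$$
\kappa(s)\equiv\frac{(e^s-1-s)(e^{-s}-1+s)}{e^s+e^{-s}-2}=s\coth\frac s2-1-\frac{s^2}{4\sinh^2(s/2)} .
$$
This function is even, with $\kappa(s)\sim s^2/4$ as $s\to0$ and $\kappa(s)\sim|s|$ as $|s|\to\infty$.

\begin{Cor}\label{explicit}
Let $r=0$.
\begin{itemize}
\item[(i)] If $\Sigma$ consists of two points at distance $L$, then $\omega(\ep)\sim\sqrt{2\kappa(L)\,\ep}$ as $\ep\to0$.
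\item[(ii)] If $|\Sigma|>0$, then
$$
\frac{\sqrt2}{\pi|\Sigma|^3}\left(\iint_{\Sigma\times\Sigma}\sqrt{\kappa(x-y)}\,dx\,dy\right)^2\le\Gamma(\Sigma)^2\le\frac{\sqrt2}{\pi|\Sigma|}\iint_{\Sigma\times\Sigma}\kappa(x-y)\,dx\,dy .
$$
\item[(iii)] If $\Sigma$ is an interval of length $L$, then $\Gamma(\Sigma)^2\sim\dfrac{\sqrt2}{24\pi}L^3$ as $L\to0$. In particular, the constant in the upper bound of (ii) is best possible.
\end{itemize}
\end{Cor}

{\it Proof:}
Part (i) is the case $n=2$ of Theorem \ref{sharp} (ii). The first inequality of (ii) follows by testing the kernel $Z=(\gamma\kappa(x-y)/|\Sigma|)^{1/2}$ on a constant function.

For the second inequality, consider the positive definite functions $f_j(s)=(1+s^2/(2\pi j)^2)^{-1}$. The expansions of $\coth$ and $\sinh$ give
$$
\kappa=4\sum_{j\ge1}(1-f_j)+1-\prod_{j\ge1}f_j^2 .
$$
Hence $\kappa(x-y)$ is a conditionally negative definite kernel vanishing on the diagonal. By Schoenberg's theorem \cite{Sch}, it equals $\|g(x)-g(y)\|^2$ for a map $g$ into a real Hilbert space. This map is continuous, and we translate it so that $\int_\Sigma g=0$. Put $\lambda(x)\equiv\|g(x)\|^2+\eta$ with $\eta>0$. For a unit vector $v\in L^2(\Sigma)$ and $d\nu=|v|^2dx$, we have
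$$
\iint\frac{\kappa(x-y)}{\lambda(x)+\lambda(y)}\,d\nu(x)\,d\nu(y)\le1-2\int_0^\infty\left\|\int e^{-s\lambda}g\,d\nu\right\|^2ds\le1 .
$$
If $Z$ is Hermitian and satisfies (\ref{kernel}), the Cauchy--Schwarz inequality now gives
$$
|\langle Zv,v\rangle|^2\le\iint\frac{|Z(x,y)|^2}{\kappa(x-y)}\left\{\lambda(x)+\lambda(y)\right\}dx\,dy\le2\gamma\int_\Sigma\lambda .
$$
Letting $\eta\to0$ and using $\iint\kappa(x-y)\,dx\,dy=2|\Sigma|\int_\Sigma\|g\|^2$ proves (ii).

In (iii) we may take $\Sigma=[-L/2,L/2]$. The upper bound of (ii) is asymptotic to $\gamma L^3/24$. For the lower bound, divide $\Sigma$ into an even number of intervals $\Delta_i$ of length $\ell$, with midpoints $x_i$. Put $M_{ij}\equiv(x_i^2+x_j^2)^{-1}$. Since $M$ is symmetric with positive entries, Sinkhorn's theorem \cite{Sin} provides $u_i>0$ with $u_i\sum_jM_{ij}u_j=1$ for all $i$. This equation shows that $u_i$ depends only on $x_i^2$. We set
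$$
w_{ij}\equiv(x_i-x_j)^2M_{ij}=1-2x_ix_jM_{ij},\qquad G_{ij}\equiv u_iu_jM_{ij}w_{ij},\qquad U\equiv\sum_iu_i .
$$
The terms which are odd in $x_j$ cancel, so $\sum_jG_{ij}=1$ and $\sum_{i,j}u_iu_jw_{ij}=U^2$. Also
$$
U^2=\sum_{i,j}u_iu_jM_{ij}(x_i^2+x_j^2)=2\sum_ix_i^2 .
$$
The kernel $Z$ equal to $(\gamma\kappa(x-y)G_{ij}/\ell)^{1/2}$ on $\Delta_i\times\Delta_j$ satisfies (\ref{kernel}). Let $v=\sqrt{u_i}$ on $\Delta_i$, and let $\kappa_L\equiv\inf_{0<s\le L}\kappa(s)/s^2$. Since $\iint_{\Delta_i\times\Delta_j}|x-y|\ge\ell^2|x_i-x_j|$, we obtain
$$
\Gamma(\Sigma)\ge\frac{\langle Zv,v\rangle}{\|v\|^2}\ge\frac{\sqrt{\gamma\kappa_L\ell}}U\sum_{i,j}u_iu_jw_{ij}=\Bigl(2\gamma\kappa_L\,\ell\sum_ix_i^2\Bigr)^{1/2}.
$$
Letting $\ell\to0$ gives $\Gamma(\Sigma)^2\ge\gamma\kappa_LL^3/6$, and $\kappa_L\to1/4$ as $L\to0$.

\hfill\qed

\begin{Rem}
The constant $\Gamma(\Sigma)$ depends on $(A,B)$ only through the set $\Sigma$, and not on spectral type or multiplicity. We do not know a closed formula for it, even for an interval. For $r=0$ and an interval of length $L\to\infty$, Corollary \ref{explicit} (ii) places $\Gamma(\Sigma)/(\sqrt\gamma\,L)$ between $8/15-o(1)$ and $1/\sqrt3+o(1)$.
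\end{Rem}

\end{document}
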